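# Circular cone convexity: a short proof and an exact characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the necessary conditions and the sufficient conditions for circular cone convexity found by Zhou, Chen and Hung. The proof also closes the gap between them. For $n\ge3$, a twice continuously differentiable, non-affine function on an interval is $\mathcal L_\theta$-convex of order $n$ if and only if $\theta\ge45^\circ$, the function is convex, and it satisfies one two-point inequality that does not involve $\theta$. For $n=2$, the same argument gives their characterization, in which this inequality is absent.

**MSC:** 26A51; 26B05; 26B25; 90C25

**Keywords:** circular cone; convexity; spectral decomposition; divided difference

## 1 Introduction

Circular cones are among the simplest cones in nonsymmetric conic optimization, and they show which properties of the second-order cone survive a change of aperture. For $n\ge2$ and $\theta\in(0,90^\circ)$, the circular cone is
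$$\mathcal L_\theta:=\{x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid x_1\tan\theta\ge\|x_2\|\}.$$
The second-order cone (SOC) is the case $\theta=45^\circ$.

Write $s:=\sin\theta$, $c:=\cos\theta$ and $k:=\tan^2\theta$. The spectral decomposition of Zhou and Chen [1], which can be checked by substitution, reads
$$x=\lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)},\tag{1}$$
where
$$\begin{aligned}\lambda_1(x)&=x_1-\|x_2\|\cot\theta,&\qquad u_x^{(1)}&=(s^2,-sc\,\bar x_2),\\ \lambda_2(x)&=x_1+\|x_2\|\tan\theta,& u_x^{(2)}&=(c^2,sc\,\bar x_2).\end{aligned}$$
Here $\bar x_2=x_2/\|x_2\|$; on the axis $x_2=0$, any unit vector may be used. Given an interval $J$ with nonempty interior, a function $f:J\to\mathbb R$ induces the map
$$f^{\mathcal L_\theta}(x):=f(\lambda_1(x))u_x^{(1)}+f(\lambda_2(x))u_x^{(2)}\tag{2}$$
on $S:=\{x\in\mathbb R^n\mid\lambda_1(x),\lambda_2(x)\in J\}$. This set is convex, since $\lambda_1$ is concave, $\lambda_2$ is convex and $\lambda_1\le\lambda_2$. One calls $f$ *$\mathcal L_\theta$-convex of order $n$* when
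$$t f^{\mathcal L_\theta}(x)+(1-t)f^{\mathcal L_\theta}(y)-f^{\mathcal L_\theta}(tx+(1-t)y)\in\mathcal L_\theta,\qquad\forall x,y\in S,\ t\in[0,1].$$

The differentiability of $f^{\mathcal L_\theta}$ is studied in [2, 3] and its monotonicity in [4]. For $\theta=45^\circ$, convexity is well understood: on an open interval, a continuously differentiable function is SOC-convex of order $n\ge3$ exactly when it is matrix convex of order 2; see [5] and also [6]. Matrix convexity was characterized through divided differences by Kraus [7], and order 2 was analyzed further by Hansen and Tomiyama [8].

For a general angle, Zhou, Chen and Hung [9, Theorem 2.1] obtained necessary conditions on a twice continuously differentiable $f$, together with further inequalities that make these conditions sufficient. Their proof, the only one we know, imports a coordinate formula for the second derivative and a second-order convexity criterion from a separate manuscript. It then treats three cases, expands the cone condition into a quartic form with six coefficients, and applies a lemma on the nonnegativity of such forms.

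In this paper, we avoid these computations by two observations. First, after the secant line is subtracted from $f$, the product rule gives the second derivative of $f^{\mathcal L_\theta}$ as a sum of three terms in the frame of (1). Two test directions then give necessity, and the Cauchy-Schwarz inequality gives sufficiency. Second, the first inequality of [9] implies its own mirror image. This makes all their other inequalities redundant and yields an exact characterization for non-affine, twice continuously differentiable $f$ and $n\ge3$ (Theorem 2.1). The case $n=2$ is Theorem 2.2.

In Section 3 we read off [9, Theorem 2.1]. Its printed statement needs three qualifications, each justified there by an example: affine functions are exempt from the restriction on the angle, the necessary inequalities concern $n\ge3$, and the sufficient conditions are meant in addition to the necessary ones. The determinant and trace inequalities of [9] are a separate subject and are not treated here.

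Our proofs use only calculus and the separation theorem, but several ideas are borrowed. Testing convexity on the second derivative is the approach of [9]. Splitting a direction along the frame imitates the Peirce decomposition [10], and formula (5) below is an analog of the classical Daleckii-Krein formula for matrix functions. Differentiating with respect to one endpoint, as in Lemma 2.4, is a variant of a step in the proof of [8, Theorem 2.3].

We close with notation. Throughout, $f$ is twice continuously differentiable on $J$, with one-sided derivatives at endpoints that belong to $J$. We put $F:=f^{\mathcal L_\theta}$, $e:=(1,0,\dots,0)$ and
$$S_0:=\{x\in\mathbb R^n\mid x_2\ne0,\ \lambda_1(x),\lambda_2(x)\in\operatorname{int}J\}.$$
By (2), $F$ is twice continuously differentiable on the open set $S_0$. For $a<b$ in $J$, we set $d:=b-a$ and
$$A:=\frac{f''(a)}2,\quad B:=\frac{f''(b)}2,\quad P:=\frac{f(b)-f(a)-f'(a)d}{d^2},\quad Q:=\frac{f(a)-f(b)+f'(b)d}{d^2}.\tag{3}$$
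These are the four second divided differences of $f$ with nodes in $\{a,b\}$. By Taylor's theorem, each of them is a value of $f''/2$ on $[a,b]$.

## 2 Circular cone convexity

This section proves the characterization after four short lemmas. We use the following fact more than once. Since $u_x^{(1)}+u_x^{(2)}=e$, adding an affine function $\mu+\nu t$ to $f(t)$ adds the affine map $\mu e+\nu x$ to $F(x)$ and leaves (3) unchanged. In particular, affine functions are $\mathcal L_\theta$-convex for every angle and every order.

For fixed $x$, each vector of $\mathbb R^n$ is a linear combination of $u_x^{(1)}$ and $u_x^{(2)}$ plus a vector of
$$W_x:=\{(0,w_2)\mid w_2^T\bar x_2=0\}.$$
The first two lemmas express the cone and the second derivative in these terms.

**Lemma 2.1** *Let $z=pu_x^{(1)}+qu_x^{(2)}+w$ with $p,q\in\mathbb R$ and $w\in W_x$. Then $z\in\mathcal L_\theta$ if and only if*
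$$p\ge0,\qquad(k-1)p+2q\ge0,\qquad\|w\|^2\le s^2p\,[(k-1)p+2q].\tag{4}$$

*Proof* Put $X:=sc(kp+q)$ and $Y:=sc(q-p)$. Then $z_1\tan\theta=X$ and $\|z_2\|^2=Y^2+\|w\|^2$. Hence $z\in\mathcal L_\theta$ exactly when the numbers $X-Y=(s/c)p$ and $X+Y=sc[(k-1)p+2q]$ are nonnegative and their product is at least $\|w\|^2$. □

**Lemma 2.2** *Let $x\in S_0$, $a=\lambda_1(x)$, $b=\lambda_2(x)$, and $h=\alpha u_x^{(1)}+\beta u_x^{(2)}+w$ with $w\in W_x$. Then*
$$F''(x)(h,h)=\Big(2A\alpha^2+\frac{P\|w\|^2}{s^2}\Big)u_x^{(1)}+\Big(2B\beta^2+\frac{Q\|w\|^2}{c^2}\Big)u_x^{(2)}+2(P\alpha+Q\beta)w.\tag{5}$$

*Proof* Subtracting an affine function, we may assume $f(a)=f(b)=0$. Then $f'(a)=-Pd$ and $f'(b)=Qd$.

Let dots denote derivatives along $x+th$ at $t=0$. We have $h_1=s^2\alpha+c^2\beta$, $h_2=sc(\beta-\alpha)\bar x_2+w_2$ and $\|x_2\|=scd$. So $r:=\|x_2+th_2\|$ satisfies $\dot r=sc(\beta-\alpha)$ and $\ddot r=\|w\|^2/(scd)$, and the unit vector $(x_2+th_2)/r$ has derivative $w_2/(scd)$. Therefore
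$$\dot\lambda_1=\alpha,\quad\dot\lambda_2=\beta,\quad\ddot\lambda_1=-\frac{\|w\|^2}{s^2d},\quad\ddot\lambda_2=\frac{\|w\|^2}{c^2d},\quad\dot u^{(2)}=-\dot u^{(1)}=\frac wd.$$
Differentiate (2) twice. The terms $f(\lambda_i)\ddot u^{(i)}$ vanish, which leaves
$$F''(x)(h,h)=\sum_{i=1}^2\Big\{\big[f''(\lambda_i)\dot\lambda_i^2+f'(\lambda_i)\ddot\lambda_i\big]u_x^{(i)}+2f'(\lambda_i)\dot\lambda_i\dot u^{(i)}\Big\}.$$
Substituting the values above gives (5). □

No second derivative is needed on the axis, as the next lemma shows.

**Lemma 2.3** *The function $f$ is $\mathcal L_\theta$-convex of order $n$ if and only if $F''(x)(h,h)\in\mathcal L_\theta$ for all $x\in S_0$ and $h\in\mathbb R^n$.*

*Proof* The closed convex cone $\mathcal L_\theta$ is an intersection of half-spaces $\{z\mid v^Tz\ge0\}$. So it suffices to show that $g:=v^TF$ is convex on $S$ if and only if its Hessian is positive semidefinite on $S_0$. The 'only if' part is clear.

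For the converse, we first note that at a point $\tau e$ of the axis, with $\tau\in J$,
$$F(x)=f(\tau)e+f'(\tau)(x-\tau e)+o(\|x-\tau e\|),\qquad x\in S.$$
Indeed, we may assume $f(\tau)=f'(\tau)=0$, and then $\|F(x)\|\le|f(\lambda_1(x))|+|f(\lambda_2(x))|=o(\|x-\tau e\|)$. Thus $g$ is continuous on $S$ and differentiable on the open convex set $U:=\{x\mid\lambda_1(x),\lambda_2(x)\in\operatorname{int}J\}$.

If $x\in S$, $\tau\in\operatorname{int}J$ and $0<\varepsilon<1$, then $(1-\varepsilon)x+\varepsilon\tau e\in U$. Hence $U$, and with it $S_0$, is dense in $S$, and we need only check convexity on segments with endpoints in $S_0$. Such a segment lies in $U$ and meets the axis at most once. If it misses the axis, $g$ is convex on it by hypothesis. Otherwise $g$ is convex on each side of the meeting point and differentiable at that point, so it is again convex on the whole segment. □

**Lemma 2.4** *Suppose that $f$ is convex and that*
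$$BP\ge Q^2\tag{6}$$
*for all $a<b$ in $J$. Then also $AQ\ge P^2$ for all $a<b$ in $J$.*

*Proof* Assume first that $f''>0$, so that $P,Q>0$. Fix $a$ and let $b$ vary. From (3),
$$\frac{\partial P}{\partial b}=\frac{Q-P}{d},\qquad\frac{\partial Q}{\partial b}=\frac{2(B-Q)}{d},\qquad\text{whence}\qquad\frac{\partial}{\partial b}\Big(\frac{P^2}{Q}\Big)=\frac{2P\,(Q^2-BP)}{Q^2d}\le0.$$
As $b\downarrow a$, both $P$ and $Q$ tend to $A$. Hence $P^2/Q\le A$.

In general, replace $f(t)$ by $f(t)+\varepsilon t^2$ with $\varepsilon>0$. This adds $\varepsilon$ to each of $A,B,P,Q$, and it preserves (6) because $B+P\ge2\sqrt{BP}\ge2Q$. Apply the first case and let $\varepsilon\downarrow0$. □

We can now prove the main result.

**Theorem 2.1** *Let $n\ge3$, and let $f:J\to\mathbb R$ be twice continuously differentiable and not affine. Then $f$ is $\mathcal L_\theta$-convex of order $n$ if and only if $\tan\theta\ge1$, $f$ is convex, and* (6) *holds for all $a<b$ in $J$.*

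*Proof* By Lemma 2.3, $f$ is $\mathcal L_\theta$-convex exactly when all the vectors (5) lie in $\mathcal L_\theta$.

*Necessity.* Any $a<b$ in $\operatorname{int}J$ are the spectral values of some $x\in S_0$: take $x_1=s^2a+c^2b$ and $\|x_2\|=scd$.

For $h=u_x^{(1)}$, the vector (5) is $2Au_x^{(1)}$, so (4) gives $A\ge0$ and $(k-1)A\ge0$. Thus $f$ is convex, and $k\ge1$ because $f''$ does not vanish identically.

Next take $h=u_x^{(2)}+w$ with $0\ne w\in W_x$, which is possible since $n\ge3$. The last inequality of (4), applied to (5) and divided by $\|w\|^2$, reads
$$4Q^2\le P\,\big[4B+O(\|w\|^2)\big].$$
Letting $w\to0$ gives (6), which extends to the endpoints of $J$ by continuity.

*Sufficiency.* Let $p$ and $q$ be the coefficients of $u_x^{(1)}$ and $u_x^{(2)}$ in (5). Since $f$ is convex, $A,B,P,Q\ge0$ and so $p,q\ge0$. As $k\ge1$, the first two inequalities of (4) hold. For the third, the Cauchy-Schwarz inequality gives
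$$\begin{aligned}s^2p\,[(k-1)p+2q]\ge2s^2pq&=2\big(2s^2A\alpha^2+P\|w\|^2\big)\Big(\frac{Q\|w\|^2}{c^2}+2B\beta^2\Big)\\&\ge4\big(\sqrt{kAQ}\,|\alpha|+\sqrt{BP}\,|\beta|\big)^2\|w\|^2\\&\ge\|2(P\alpha+Q\beta)w\|^2.\end{aligned}$$
The last line uses $k\ge1$, Lemma 2.4 and (6). By Lemma 2.1, the vector (5) lies in $\mathcal L_\theta$. □

The planar result [9, Theorem 2.2] is contained in the same argument.

**Theorem 2.2** *Let $f:J\to\mathbb R$ be twice continuously differentiable and not affine. Then $\mathcal L_\theta$-convexity of order 2 holds exactly when $\tan\theta\ge1$ and $f$ is convex.*

*Proof* The test $h=u_x^{(1)}$ gives necessity as before. Conversely, $W_x=\{0\}$ when $n=2$, so (5) equals $2A\alpha^2u_x^{(1)}+2B\beta^2u_x^{(2)}$. This vector satisfies (4) whenever $A,B\ge0$ and $k\ge1$. □

Condition (6) does not involve the angle. So for $n\ge3$ and $\theta\in[45^\circ,90^\circ)$, a twice continuously differentiable function is $\mathcal L_\theta$-convex of order $n$ if and only if it is SOC-convex of order $n$. The inequalities $BP\ge Q^2$ and $AQ\ge P^2$ are Kraus's determinant conditions for matrix convexity of order 2 [7, 8], in agreement with [5, 6].

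## 3 Inequalities associated with circular cone convexity

It remains to recover [9, Theorem 2.1] in its original form. That theorem is written in terms of $\delta(\tau,\tau'):=f(\tau)-f(\tau')-f'(\tau')(\tau-\tau')$ and points $\tau_1\le\tau_2$ of $J$. When $\tau_1=\tau_2$, both sides of its inequalities vanish under the convention $0/0=0$ adopted there. For $\tau_1=a<b=\tau_2$, we have $\delta(\tau_2,\tau_1)=Pd^2$ and $\delta(\tau_1,\tau_2)=Qd^2$. Put
$$M:=[kQ+(k-1)P]A-P^2,\qquad R:=2kQ+(k-1)P.$$
After positive factors are cancelled, inequality (6) of [9] is our (6), and inequalities (7)-(10) of [9] become
$$M\ge-A\sqrt{(k-1)PR},\tag{7}$$
$$M\ge0,\tag{8}$$
$$2PQ^2\le ABR,\tag{9}$$
$$2(k-1)AP^2Q^2\le B\big[(k-1)A^2PR-M^2\big].\tag{10}$$
The necessary conditions in [9] are $\tan\theta\ge1$, convexity of $f$, (6) and (7). For sufficiency, [9] further requires either (8) and (9), or $M<0$ and (10). The following theorem contains both assertions, with a stronger conclusion in (a) and fewer hypotheses in (b).

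**Theorem 3.1** *Let $f:J\to\mathbb R$ be twice continuously differentiable.*

(a) *If $f$ is $\mathcal L_\theta$-convex of some order $n\ge3$, then $f$ is convex, $\tan\theta\ge1$ unless $f$ is affine, and* (6)-(9) *hold for all $a<b$ in $J$.*

(b) *If $\tan\theta\ge1$, $f$ is convex and* (6) *holds for all $a<b$ in $J$, then $f$ is $\mathcal L_\theta$-convex of every order $n\ge2$.*

*Proof* If $f$ is affine, it is $\mathcal L_\theta$-convex and $A=B=P=Q=0$, so both parts hold. Otherwise, Theorems 2.1 and 2.2 give everything except (7)-(9). For these, $k\ge1$, $A,B,P,Q\ge0$, Lemma 2.4 and (6) yield
$$M\ge AQ-P^2\ge0,\qquad ABR\ge2B\cdot AQ\ge2BP^2\ge2PQ^2.$$
These are (8) and (9), and (8) implies (7). □

In particular, the alternative $M<0$, for which (10) was designed, never occurs under the necessary conditions. Finally, we justify the three qualifications mentioned in the Introduction.

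(i) The conclusion $\tan\theta\ge1$ must exempt affine functions. For instance, $f(t)=t$ gives $F(x)=x$ for every angle.

(ii) Part (a) needs $n\ge3$. Let $f(t)=t^3$ on $J=[1,2]$. Then $A=3a$, $B=3b$, $P=2a+b$ and $Q=a+2b$, so $BP-Q^2=-d^2<0$ and (6) fails. Yet by Theorem 2.2, $f$ is $\mathcal L_\theta$-convex of order 2 for $\theta\ge45^\circ$.

(iii) Inequalities (8) and (9) are not sufficient by themselves. For the function in (ii), all of $A,B,P,Q$ lie in $[3,6]$, so (8) and (9) hold whenever $k\ge6$. Since (6) fails, this function is not $\mathcal L_\theta$-convex of any order $n\ge3$. The sufficiency assertion of [9] must therefore be read with the necessary conditions in force, as they are in its original proof.

## References

1. Zhou, J-C, Chen, J-S: Properties of circular cone and spectral factorization associated with circular cone. J. Nonlinear Convex Anal. **14**, 807-816 (2013)
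2. Chang, Y-L, Yang, C-Y, Chen, J-S: Smooth and nonsmooth analysis of vector-valued functions associated with circular cones. Nonlinear Anal. **85**, 160-173 (2013)
3. Zhou, J-C, Tang, J, Chen, J-S: Parabolic second-order directional differentiability in the Hadamard sense of the vector-valued functions associated with circular cones. J. Optim. Theory Appl. (2017). doi:10.1007/s10957-016-0935-9
4. Zhou, J-C, Chen, J-S: Monotonicity and circular cone monotonicity associated with circular cones. Set-Valued Var. Anal. **25**(2), 211-232 (2017)
5. Chen, J-S, Chen, X, Pan, S-H, Zhang, J: Some characterizations for SOC-monotone and SOC-convex functions. J. Glob. Optim. **45**(2), 259-279 (2009)
6. Pan, S-H, Chiang, Y, Chen, J-S: SOC-monotone and SOC-convex functions vs. matrix-monotone and matrix-convex functions. Linear Algebra Appl. **437**(5), 1264-1284 (2012)
7. Kraus, F: Über konvexe Matrixfunktionen. Math. Z. **41**, 18-42 (1936)
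8. Hansen, F, Tomiyama, J: Differential analysis of matrix convex functions. Linear Algebra Appl. **420**, 102-116 (2007)
9. Zhou, J-C, Chen, J-S, Hung, H-F: Circular cone convexity and some inequalities associated with circular cones. J. Inequal. Appl. **2013**, 571 (2013)
10. Faraut, J, Korányi, A: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
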